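# Bias of the Naive Time-In-Range Estimator for Stationary Glucose Trajectories under Informative Discharge

Claude

*Autonomous unpublished manuscript*

**Summary.** In hospital studies of continuous glucose monitoring, mean time in range (TIR) is routinely estimated by averaging each patient's observed proportion of time in range. The bias of this naive estimator has been attributed largely to nonstationarity. We ask what happens when glucose is stationary and is recorded continuously until an informative discharge. Suppose first that discharge follows a Cox model in the current in-range status, with coefficient $\beta\neq0$. We show that the naive estimator is unbiased for all stationary processes and all windows if and only if the baseline hazard is proportional to time. For a Weibull baseline with shape $0<k\le3$, its bias has the sign of $\beta(2-k)$ for every nondegenerate stationary process. We then allow any history-dependent discharge rule, with no minimum stay, on a window that is infinite or covers whole periods of the process. We obtain sharp lower and upper bounds on the largest attainable bias, given the distribution of TIR. For an ergodic process with mean TIR $\mu$ and an infinite window, these bounds are $2\mu(1-\sqrt\mu)$ and $\mu\log(1/\mu)$. The lower bound is a sharp prophet inequality for ergodic averages.

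## 1. Introduction

Continuous glucose monitoring (CGM) gives a nearly uninterrupted record of a hospitalized patient's glucose. Its principal summary is time in range (TIR), the fraction of a fixed window that glucose spends in a target set. Many patients leave the hospital before the window ends. The routine analysis then computes the fraction over the stay that was observed, and averages over patients.

Yu, Umpierrez and Peng (2024) called this the naive estimator. They showed by simulation that it can be seriously biased, and proposed an inverse probability weighted estimator based on a Cox model for discharge. They attribute the bias largely to the improvement of glucose control during a stay, an explanation that also motivates their later work on prediction (Yu et al., 2026).

This raises the question of whether the naive estimator is valid when there is no trend. It is valid if discharge is independent of glucose. Otherwise it is a running average evaluated at a time that depends on the path being averaged. Neither the direction nor the size of its bias is then evident.

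The closest results concern independent observations. Starr and Woodroofe (1968) and Shin, Ramdas and Rinaldo (2019) showed that a sample mean is biased upward when larger observations hasten stopping. The largest attainable bias is the subject of the game of Chow and Robbins (1965), whose value for a fair coin is known numerically (Häggström and Wästlund, 2013). Hill (1986) compared such values with those of a prophet who sees the whole sequence. For stationary processes, the prophet's value follows from the maximal ergodic equality and related ballot theorems (Marcus and Petersen, 1979; Kallenberg, 1999). A clinician cannot see the future, however, and in the ergodic case the prophet inequality for dependent variables (Hill and Kertz, 1983) guarantees no positive bias at all. We are not aware of a sign theorem or a sharp lower bound that covers general stationary processes.

In this work, we provide both, for trajectories recorded in continuous time without gaps. Under a Cox model in the current in-range status, we identify the only baseline shape for which the naive estimator is always unbiased. For Weibull shapes up to three, the direction of the bias does not depend on the glucose dynamics, and it reverses at shape two. The conclusion known for independent observations therefore fails here. For general history-dependent discharge, on infinite or periodic windows, we solve the Chow–Robbins problem in the worst case over stationary processes. A rule that waits for the running TIR to reach a target has the same bias for all processes with a given TIR distribution. We construct processes for which no rule does appreciably better.

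Section 2 introduces the setting, and Section 3 states the results. Section 4 gives numerical illustrations, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. The Setting

### 2.1 Data and notation

Let $Y(t)$, $t\ge0$, be a glucose trajectory, let $G$ be the target range, and let $X(t)=I\{Y(t)\in G\}$. Define the running TIR by
$$A(t)=\frac1t\int_0^tX(s)\,ds,\qquad A(0)=X(0).$$
The TIR over the window $[0,\tau]$ is $W=A(\tau)$, and $\mu_W=E(W)$. A patient discharged at time $C$ contributes
$$\check W=A(C\wedge\tau).$$
The naive estimator averages independent copies of $\check W$. At every sample size its bias is
$$b=E(\check W)-\mu_W .$$

### 2.2 Discharge mechanisms

We consider two assumptions on discharge.

**(D1)** $\Pr(C>t\mid Y)=\exp\{-\int_0^t\lambda_0(s)e^{\beta X(s)}ds\}$, where $\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds$ is finite.

**(D2)** $C$ is a measurable function of $Y$ and an independent random element $\xi$. For fixed $\xi$, if two trajectories agree on $[0,t]$ and one is discharged by time $t$, then both are discharged at the same time.

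Assumption (D1) is the Cox model of Yu et al. (2024) with the current in-range status as its covariate. Assumption (D2) is the sequential missing-at-random condition. We call a mechanism satisfying (D2) a *rule*.

The *target rule* with targets $a_0,a_1\in[0,1]$ is
$$C=\inf\{t\ge0:A(t)=a_{X(0)}\},\qquad\inf\emptyset=\infty .$$
For example, $(a_0,a_1)=(0.7,1)$ discharges a patient as soon as the running TIR is at least 70%.

*Remark 1.* A discharge at time zero can be postponed until the first crossing of the range without changing $\check W$. Also, keeping a randomly chosen fraction $\nu$ of patients until $\tau$ multiplies any bias by $1-\nu$. The effects below therefore persist under the positivity condition of Yu et al. (2024).

## 3. Bias Theory

We use the following regularity conditions.

**(C1)** $X$ is strictly stationary. Its paths are right continuous step functions, with a finite expected number of jumps on bounded intervals.

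**(C2)** Either $\tau<\infty$ and $X(t+\tau)=X(t)$ for all $t$, or $\tau=\infty$ and $W=A(\infty)=\lim_{t\to\infty}A(t)$.

Condition (C1) requires no Markov, mixing or Gaussian structure, and it allows heterogeneity between patients. Condition (C2) is needed only in Section 3.2. With a constant mean function, the periodic Gaussian process simulated by Yu et al. (2024) satisfies both conditions on any window of whole days.

### 3.1 Discharge under the Cox model

In this subsection $\tau$ is finite.

**Theorem 1.** *Assume (D1) with $\beta\neq0$. The naive estimator is unbiased for every process satisfying (C1) and every window length in $(0,\tau]$ if and only if $\Lambda_0(t)=ct^2$ on $[0,\tau]$ for some $c\ge0$.*

Thus a Rayleigh baseline makes the naive estimator exactly unbiased, however large the hazard ratio. The next result shows that this baseline separates two regimes.

**Theorem 2.** *Assume (C1), (D1) and $\Pr(0<W<1)>0$. Let $\Lambda_0(t)=ct^k$ with $c>0$ and $0<k\le3$. Then*
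$$\operatorname{sign}(b)=\operatorname{sign}\{\beta(2-k)\}.\tag{1}$$
*For $k>3$, equation (1) holds for the stationary process that switches status every $\tau$ time units.*

Consequently, for $\beta\ne0$, the bias has the sign of $\beta$ for all nondegenerate stationary processes exactly when $k<2$.

Two effects compete when $\beta>0$. A patient who is in range tends to have a good record so far, so discharge selects high values of $A$. But $A$ is still rising at that moment, so discharge also cuts off a gain. Under a Rayleigh baseline the two effects cancel.

*Remark 2.* For any Weibull shape $k>1$, the proof of Theorem 1 also shows that
$$(k-1)(C\wedge\tau)^{1-k}\int_0^{C\wedge\tau}t^{k-2}X(t)\,dt$$
is unbiased for $\mu_W$ under (C1) and (D1). This within-patient weighted TIR lies in $[0,1]$ and involves neither $\beta$ nor $c$.

For a constant baseline hazard we can also control the size of the bias.

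**Proposition 1.** *Assume (C1) and (D1) with $\lambda_0\equiv c$ and $\beta\ne0$, and write $b_c$ for the bias. Let $\gamma=e^\beta-1$ and $L(w)=(1+\gamma w)\log(1+\gamma w)$. Then*
$$|b_c|\le\frac{\mu_WL(1)-L(\mu_W)}{e\,|\gamma|},\qquad\int_0^\infty b_c\,\frac{dc}{c}=\frac{\mu_WL(1)-E\{L(W)\}}{\gamma}.$$

By the second identity, the total area under the bias curve, plotted against $\log c$, depends on the glucose process only through the distribution of $W$.

### 3.2 General history-dependent discharge

For a continuous function $H$ on $[0,1]$, define, with $0/0=0$,
$$\Psi_0(w,a)=(1-w)H(a)+\frac{(a-w)_+}{a}\{H(w)-H(a)\},$$
$$\Psi_1(w,a)=wH(a)+\frac{(w-a)_+}{1-a}\{H(w)-H(a)\}.$$
Both functions are continuous on $[0,1]^2$.

**Theorem 3.** *Fix $\tau\in(0,\infty]$ and a distribution $\rho$ on $[0,1]$. Let $\mathcal P(\rho)$ be the class of glucose processes satisfying (C1)–(C2) with $W\sim\rho$.*

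*(i) For every process in $\mathcal P(\rho)$, the target rule gives*
$$E\,H(\check W)=E\Psi_0(W,a_0)+E\Psi_1(W,a_1).$$

*(ii) No rule guarantees more than the best target rule, even if it is tailored to the process:*
$$\inf_{\mathcal P(\rho)}\ \sup_{\text{rules}}\ E\,H(\check W)=\max_aE\Psi_0(W,a)+\max_aE\Psi_1(W,a).\tag{2}$$
*If $\tau=\infty$ and $\rho$ is a point mass, the infimum may be restricted to ergodic processes.*

Part (i) follows quickly from the classical law of the maximal ergodic average. Part (ii) is the substantial assertion. Its proof uses stationary processes whose running TIR behaves, across time scales, like a random walk observed in reverse.

Taking $H(x)=x$ gives sharp bounds on $b^*$, the supremum of the bias over all rules.

**Corollary 1.** *Under (C1)–(C2),*
$$\max_{0\le a\le1}\left\{a(1-\mu_W)-\frac{E(a-W)_+^2}{a}\right\}\ \le\ b^*\ \le\ E\{W\log(1/W)\}.\tag{3}$$
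*Both bounds are best possible for every distribution of $W$. If $W=\mu_W$ almost surely, the best target is $a_0=\sqrt{\mu_W}$ and*
$$2\mu_W(1-\sqrt{\mu_W})\ \le\ b^*\ \le\ \mu_W\log(1/\mu_W).$$

The choice $a=1$ shows that $b^*\ge E\{W(1-W)\}$. Hence every nondegenerate process satisfying (C1)–(C2) admits a missing-at-random mechanism that biases the naive estimator. Bounds on downward bias follow by replacing $G$ with its complement.

## 4. Numerical Illustrations

All values in this section are evaluated from the formulas above.

Consider first the Cox model with a constant baseline hazard and $\mu_W=0.5$. Proposition 1 bounds the bias by 1.9, 3.2 and 6.0 percentage points for hazard ratios 1.5, 2 and 4. Moderate dependence on the current status therefore produces only a modest bias under this baseline.

Rules that respond to the running TIR can produce much more, as Table 1 shows. In these examples the two bounds are fairly close, so the distribution of TIR largely determines how much the naive estimate can be inflated.

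**Table 1.** Sharp bounds (3) on the largest attainable bias, in percentage points.

| Distribution of $W$ | Best target $a_0$ | Attainable for every process | Maximum over processes |
|---|---|---|---|
| Constant 0.01 | 0.10 | 1.8 | 4.6 |
| Constant 0.50 | 0.71 | 29.3 | 34.7 |
| Constant 0.70 | 0.84 | 22.9 | 25.0 |
| Beta(2, 2) | 0.74 | 22.7 | 29.2 |
| Uniform(0, 1) | 0.75 | 18.8 | 25.0 |

Next, assume (C1)–(C2) and consider the rule that discharges at a running TIR of 70%. If every patient has $W=0.5$, then $5/7$ of the patients are recorded as meeting the target, and the naive estimator has mean 79.3%. If $W$ is uniform, the true mean is again 50%, but the naive estimator has mean 68.7%. Two groups with the same mean TIR and the same discharge rule can thus appear to differ by more than ten points.

Real differences can also be concealed. For $w\ge0.7$ we have $E(\check W\mid W=w)=0.7+0.3w$, so only 30% of a true difference in this range is retained.

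## 5. Remarks

Stationarity alone does not justify the naive analysis. The discharge mechanism can determine both the direction and the size of the bias, which supports modeling it even when no trend is suspected.

Our results have several limitations. We have not proved (1) for all stationary processes when $k>3$, and we leave this case open. Theorems 1 and 2 concern the current in-range status, and do not cover lagged covariates such as the previous day's mean glucose. The lower bound in (3) permits arbitrarily short stays. With a fixed minimum stay there is no positive bound valid for all processes, because a rapidly oscillating process has settled before discharge becomes possible.

Finally, we have assumed a record without gaps. If a random fraction $\epsilon$ of the observed stay is missing, the recorded TIR differs from $A(C\wedge\tau)$ by at most $\epsilon$. The bias then changes by at most $E(\epsilon)$.

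## Appendix: Proofs

### A.1 Preliminaries for the Cox model

If $\beta=0$, then $C$ is independent of $X$ and $b=0$. Assume $\beta\ne0$, and put
$$\gamma=e^\beta-1,\qquad r=1+\gamma X>0,\qquad F(t)=\int_0^t\lambda_0(s)r(s)\,ds,$$
$$R_j(t)=jt^{-j}\int_0^ts^{j-1}r(s)\,ds\qquad(j>0).$$
Then $R_1=1+\gamma A$ and $dR_j=j(r-R_j)\,dt/t$. Each $R_j$ equals $r(0)$ until the first jump of $X$. By (C1), $E|r(t)-R_j(t)|=O(t)$, so $E\int_0^\tau|dR_j|<\infty$. This justifies the uses of Fubini's theorem below. Also, $ER_j(t)$ is constant in $t$.

Conditioning on $Y$ gives
$$ER_j(C\wedge\tau)-Er(0)=E\int_0^\tau e^{-F}dR_j.\tag{A1}$$
For $j=1$, denote this quantity by $D$. Then $D=\gamma b$.

**Lemma 1.** *For $j>1$, $t>0$ and continuous $\chi$,*
$$E[\chi\{R_j(t)\}\{r(t)-R_{j-1}(t)\}]=0.$$

*Proof.* Let $R_j^h(t)$ be computed from the shifted path $r(h+\cdot)$, and let $\ell(s)=\int_0^sr$. Integration by parts gives
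$$R_j^h(t)=jt^{-j}\Big\{t^{j-1}\ell(h+t)-(j-1)\int_0^ts^{j-2}\ell(h+s)\,ds\Big\}.$$
This is Lipschitz in $h$ with a nonrandom constant. Its right derivative at zero is $j\{r(t)-R_{j-1}(t)\}/t$. If $\psi'=\chi$, then $E\psi\{R_j^h(t)\}$ does not depend on $h$, by stationarity. Differentiate under the expectation. ∎

**Lemma 2.** *For $s>0$ and continuous nondecreasing $\chi$,*
$$\int_0^sE[\chi\{R_1(t)\}\{r(t)-R_1(t)\}]\,dt\le0.$$

*Proof.* Let $\psi'=\chi$ and $\Phi(t)=tE\psi\{R_1(t)\}$. The integral equals
$$\int_0^st\,d\{\Phi(t)/t\}=\Phi(s)-\int_0^s\Phi(t)\,dt/t .$$
Jensen's inequality and stationarity give $\Phi(t)\le\Phi(t')+\Phi(t-t')$. Integrating over $t'\in(0,t)$ gives $t\Phi(t)\le2\int_0^t\Phi$. Hence $N(t)=t^{-2}\int_0^t\Phi$ is nonincreasing, and $\Phi(t)\le2tN(t)$. Therefore
$$\int_0^s\Phi(t)\,dt/t=sN(s)+\int_0^sN(t)\,dt\ge2sN(s)\ge\Phi(s).\qquad∎$$

We also use an elementary fact. Let $\omega$ be positive and nonincreasing, and let $Q$ be nonnegative and zero near $t=0$. If both are locally absolutely continuous on $(0,\tau]$, then
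$$\int_0^\tau\omega\,dQ=\omega(\tau)Q(\tau)-\int_0^\tau Q\,d\omega\ge0.\tag{A2}$$

### A.2 Proof of Theorem 1

Suppose $\Lambda_0(t)=ct^k$ with $k>1$. Then $F=ct^kR_k$, and Lemma 1 shows that (A1) vanishes for $j=k-1$. This proves Remark 2. The case $k=2$ proves sufficiency.

For necessity, let $X$ switch status every $\tau$ time units, with uniformly distributed phase. For $t\le\tau$ there is almost surely at most one jump in $(0,t]$. Upward and downward jumps each have intensity $1/(2\tau)$.

An upward jump at $s$ gives $X(t)-A(t)=s/t$ and $F(t)=\Lambda_0(t)+\gamma\{\Lambda_0(t)-\Lambda_0(s)\}$. A downward jump gives $X(t)-A(t)=-s/t$ and $F(t)=\Lambda_0(t)+\gamma\Lambda_0(s)$. Put $x=t^2/2$ and $g(x)=e^{\gamma\Lambda_0(t)}$. Then
$$E[e^{-F(t)}\{X(t)-A(t)\}]=\frac{e^{-\Lambda_0(t)}}{2\tau t}\int_0^x\Big\{\frac{g(z)}{g(x)}-\frac1{g(z)}\Big\}dz.\tag{A3}$$

By (A1) and continuity, unbiasedness for all window lengths forces (A3) to vanish for all $t\le\tau$. Thus $P=gQ$, where $P=\int_0^xg$ and $Q=\int_0^x1/g$. In particular, $g$ is continuously differentiable for $x>0$. Differentiation gives $g=g'Q+1$, so $g'P=g(g-1)$. Hence $(g-1)/P$ is a constant $c'$. It follows that $g(x)=e^{c'x}$, and so $\Lambda_0(t)=ct^2$. ∎

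### A.3 Proof of Theorem 2

Write $y=ct^k$ and $\varphi(z)=e^z-1-z\ge0$. Theorem 1 covers $k=2$. Since $\gamma$ has the sign of $\beta$, we must show that $D$ has the sign of $2-k$.

**The case $k<1$.** Let $\Delta=F-yR_1$. It vanishes near zero, and $d\Delta=-(1-k)y\,dR_1$. By (A2),
$$\int_0^\tau(e^{-F}-e^{-yR_1})\,dR_1=\int_0^\tau\frac{e^{-F}}{(1-k)y}\,d\varphi(\Delta)\ge0.$$
The weight is strictly decreasing. Equality therefore requires $\Delta\equiv0$, which makes $R_1$ constant and $W\in\{0,1\}$. So the expectation of this integral is strictly positive.

Next let $\Gamma(t,z)=\{1-e^{-y(t)z}\}/t$ for $z\ge0$. Since $ER_1$ is constant,
$$E\int_0^\tau e^{-yR_1}dR_1=-\int_0^\tau E\{\Gamma(t,R_1)(r-R_1)\}\,dt.\tag{A4}$$
The derivative $\partial_z\Gamma=ye^{-yz}/t$ is positive and decreasing in $t$. Thus
$$\Gamma(t,z)=\Gamma(\tau,z)+\int_t^\tau\{-\partial_s\Gamma(s,z)\}\,ds$$
expresses $\Gamma$ through nonnegative nondecreasing functions of $z$. By Fubini's theorem and Lemma 2, (A4) is nonnegative. Hence $D>0$.

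**The case $1\le k\le3$, $k\ne2$.** Put $\theta=1-k/2$, $u=yR_2$ and $v=yR_k=F$. Let $x=\log t$, and let a dot denote differentiation in $x$. Integrals in $x$ run over $(-\infty,\log\tau]$.

By Lemma 1, $E\{e^{-u}(r-R_1)\}=0$ at every time. Hence $D=D_1+D_2$, where
$$D_1=E\int(e^{-v}-e^{-u})(r-R_2)\,dx,\qquad D_2=E\int(e^{-u}-e^{-v})(R_1-R_2)\,dx .$$
We show that $\theta D_1>0$ and $\theta D_2\ge0$.

*Step 1: the term $D_1$.* Define $\zeta$ by $v=(1-\theta)u+\theta\zeta$, and let
$$J=(1-\theta)e^{-u}+\theta e^{-\zeta}-e^{-v}.$$
Convexity gives $\theta J\ge0$ for either sign of $\theta$, with equality only if $u=v$. We have
$$\dot v=kyr,\qquad\dot u=2yr-2\theta u,\qquad\dot\zeta=ku .$$
Using $\theta(e^{-u}-e^{-\zeta})=e^{-u}-e^{-v}-J$, we obtain
$$\dot J=k(yr-u)(e^{-v}-e^{-u})-kuJ .$$
Since $J$ vanishes near $t=0$, integrating the derivative of $J/(ky)$ gives
$$D_1=E\Big\{\frac{J}{ky}\Big|_{t=\tau}+\int\frac{(1+u)J}{y}\,dx\Big\}.$$
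Thus $\theta D_1\ge0$. Equality requires $u\equiv v$ almost surely, and then $\dot u=\dot v$ gives $r=R_2$ almost everywhere. Because $R_2$ is continuous, this excludes jumps in $(0,\tau)$ and contradicts $\Pr(0<W<1)>0$. So $\theta D_1>0$.

*Step 2: growing the window backward.* For $t\le\tau$ let
$$\bar R_j(t)=jt^{-j}\int_0^t(t-s)^{j-1}r(\tau-s)\,ds .$$
This is $R_j(t)$ computed on $[\tau-t,\tau]$. For each fixed $t$, the vectors $(R_1,R_2,R_k)$ and $(\bar R_1,\bar R_2,\bar R_k)$ therefore have the same law. Since $d\bar R_2=2(\bar R_1-\bar R_2)\,dx$,
$$2D_2=E\int(e^{-y\bar R_2}-e^{-y\bar R_k})\,d\bar R_2 .$$

Put $l=\min(k,2)$ and $\alpha=|k-2|\in(0,1]$. Define
$$f=\bar R_l,\qquad g=\bar R_{l+\alpha},\qquad\delta=y(f-g),\qquad\omega=e^{-yf}/y .$$
These functions are locally Lipschitz in $x$. Near $t=0$, $f$ and $g$ equal the same constant. The function $t^lf$ is nondecreasing because $l\ge1$ and $r>0$. Since $k\ge l$, it follows that $\omega$ is decreasing. In this notation,
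$$2D_2=\begin{cases}\ \ \,E\int\omega\,\varphi'(\delta)\,y\dot g\,dx,&k<2,\\[2pt]-E\int\omega\,\varphi'(\delta)\,y\dot f\,dx,&k>2.\end{cases}\tag{A5}$$

*Step 3: both integrals in (A5) are nonnegative.* By the beta integral, $g(t)$ is the average of $f(te^{-S})$ over a variable $S$ with $e^{-S}\sim\mathrm{Beta}(l+1,\alpha)$. Consequently, with $*$ denoting convolution in $x$ by a kernel on $(0,\infty)$,
$$\delta=\kappa*(y\dot f),\qquad\kappa(s)=e^{ks}\Pr(S>s).$$
The density of $S$ is proportional to $e^{-(l+1)s}(1-e^{-s})^{\alpha-1}$. As $\alpha\le1$, its binomial expansion has nonnegative coefficients. Hence
$$\kappa(s)=\sum_{i\ge0}p_ie^{-(l+1+i-k)s},\qquad p_i\ge0,\qquad\sum_ip_i=1 .$$
Because $k\le l+1$, the function $\kappa$ is completely monotone, with $\kappa(0+)=1$.

Every such function admits a locally integrable, nonnegative, nonincreasing function $n$ with $\kappa+n*\kappa=1$ on $(0,\infty)$. This is the theorem on resolvents of the first kind (Gripenberg, Londen and Staffans, 1990, Theorem 5.5.4). It gives $\delta+n*\delta=\int_{-\infty}^xy\dot f$. Therefore, almost everywhere,
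$$y\dot f=\dot\delta+n*\dot\delta,\qquad y\dot g=k\delta+n*\dot\delta.\tag{A6}$$

We now use a standard convexity inequality from the theory of Volterra equations:
$$\varphi'(\delta)\,(n*\dot\delta)\ge\frac{d}{dx}\{n*\varphi(\delta)\}.\tag{A7}$$
When $n$ is the indicator of $(0,s)$, it reads
$$\varphi'\{\delta(x)\}\{\delta(x)-\delta(x-s)\}\ge\varphi\{\delta(x)\}-\varphi\{\delta(x-s)\},$$
which is convexity. A general nonnegative nonincreasing $n$ is a mixture of such indicators, with $s=\infty$ allowed.

By (A6), (A7) and $\delta\varphi'(\delta)\ge0$,
$$\varphi'(\delta)y\dot f\ge\frac d{dx}\{\varphi(\delta)+n*\varphi(\delta)\},\qquad\varphi'(\delta)y\dot g\ge\frac d{dx}\{n*\varphi(\delta)\}.$$
Now (A2) shows that both integrals in (A5) are nonnegative. Hence $\theta D_2\ge0$.

**The case $k>3$.** Use the process of Section A.2. In (A3), replace $1/g(z)$ by $1/g(x-z)$, which does not change the integral. Since $x^{k/2}$ is strictly superadditive, $g(z)g(x-z)-g(x)$ has the sign of $-\gamma$ for $0<z<x$. So does (A3), and hence so does $b$. ∎

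### A.4 Proof of Proposition 1

Here $F=ctR_1$. For $w>0$ let
$$h_w(t)=E\{r(0)-w\}_+-E\{R_1(t)-w\}_+ .$$
Jensen's inequality gives $0\le h_w(t)\le d(w)$, where $d(w)=E\{r(0)-w\}_+-\{Er(0)-w\}_+$. Since $1-e^{-ctz}=\int_0^zcte^{-ctw}dw$,
$$D=\int_0^\infty\!\int_0^\tau cte^{-ctw}\,dh_w(t)\,dw .$$
The weight $cte^{-ctw}$ is unimodal in $t$, with maximum $1/(ew)$. Integration by parts bounds the inner integral by $d(w)/(ew)$. Because $(z\log z)''=1/z$, we have $\int_0^\infty d(w)\,dw/w=\mu_WL(1)-L(\mu_W)$. Section A.3 shows that $D\ge0$, so the first claim follows.

For the second, write $D=E\int_0^\tau(e^{-ctR_1}-e^{-ct})\,dR_1$. Frullani's integral gives
$$\int_0^\infty D\,\frac{dc}c=-E\int_0^\tau\log R_1\,dR_1=\mu_WL(1)-E\{L(W)\}.\qquad∎$$

### A.5 Proof of Theorem 3(i)

The following form of the maximal ergodic equality is classical (cf. Marcus and Petersen, 1979; Kallenberg, 1999). We include the rising-sun argument for completeness.

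**Lemma 3.** *Under (C1)–(C2), $M=\max_{0\le t\le\tau}A(t)$ satisfies $\Pr(M\ge a\mid W)=\min(1,W/a)$ for $0<a\le1$.*

*Proof.* In the periodic case, each $A(t)$ with $t>\tau$ is a convex combination of $W$ and some $A(s)$ with $s\le\tau$. So we may take $\tau=\infty$.

Fix $a\in(0,1)$ and work on the shift-invariant event $\{W<a\}$. Let $g(t)=\int_0^t(X-a)$ and $\bar g(s)=\sup_{t\ge s}g(t)$. Both are Lipschitz. On the open set $O=\{\bar g>g\}$, the function $\bar g$ is locally constant. Off $O$, right continuity forces $X=0$, so $\bar g'=g'=-a$ almost everywhere there. Hence
$$\frac{|[0,t]\setminus O|}{t}=\frac{\bar g(0)-\bar g(t)}{at}\longrightarrow1-\frac Wa .$$
By stationarity, $\Pr(0\notin O\mid W)=1-W/a$. The event $\{0\in O\}$ is $\{M>a\}$. Together with $M\ge W$, this determines the conditional law of $M$. ∎

By the ergodic theorem, $\Pr\{X(0)=0\mid W\}=1-W$. A patient with $X(0)=0$ has $\check W=a_0$ unless $M<a_0$, in which case $\check W=W$. The event $\{M<a_0\}$ implies $X(0)=0$, and its conditional probability is $(a_0-W)_+/a_0$. This gives $\Psi_0$. The same argument applied to $1-X$ gives $\Psi_1$. ∎

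### A.6 Proof of Theorem 3(ii)

Part (i) gives "$\ge$" in (2). For the converse we construct processes indexed by an integer $K\ge4$. Glucose takes one value in $G$ and one outside, so its history is that of $X$. If $\tau$ is finite, we scale time so that $\tau=1$. All $o(1)$ terms refer to $K\to\infty$ and are uniform over rules.

*Step 1: blocks.* The construction is in the spirit of Kahane (1969). Put $m=K^3$ and $\eta=2^{-3m}$. For $z\in\{0,1/K,\dots,1\}$ and $j\ge0$, define a zero-one function $\pi_j(z)$ on an interval of length $2^j\eta$ as follows.

- The blocks $\pi_j(0)$ and $\pi_j(1)$ are identically 0 and 1.
- For $0<z<1$, the block $\pi_0(z)$ equals one on the first fraction $z$ of its interval and zero on the rest.
- For $0<z<1$ and $j\ge1$, the block $\pi_j(z)$ is $\pi_{j-1}(z-1/K)$ followed by $\pi_{j-1}(z+1/K)$.

The mean of $\pi_j(z)$ is $z$. The average of its periodic extension over any interval of length $t$ differs from $z$ by at most
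$$K^{-1}\{3+\log_2^+(2^j\eta/t)\}+\eta/t.\tag{A8}$$
To see this, expand the block in dyadic martingale differences. The difference at level $i\ge1$ is bounded by $1/K$ and integrates to zero on each cell of length $2^i\eta$. It contributes at most $K^{-1}\min(1,2^i\eta/t)$ to the average. The remainder at level zero contributes at most $\eta/t$. Summing gives (A8).

*Step 2: the process.* Draw $W\sim\rho$. Round it to a multiple $\tilde W$ of $1/K$, downward if $W\le1/2$ and upward otherwise. Independently, let $J$ be uniform on $\{m+1,\dots,2m\}$ and $U$ uniform on $[0,1)$. Let $\tilde X$ be the periodic extension of $\pi_J(\tilde W)$, started at relative position $U$. It is stationary, and its period $2^J\eta\le2^{-m}$ divides one. Write $\tilde A$ for its running TIR.

Let $d_1,d_2,\dots$ be the binary digits of $U$. Put $B_0=\tilde W$ and $B_j=B_{j-1}+(2d_j-1)/K$, up to the time $T$ at which this simple random walk reaches $\{0,1\}$. For $j\le T\wedge J$, $B_j$ is the mean of the block of level $J-j$ that contains the time origin. Also, $ET\le K^2/4$.

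Let $N$ be uniform on $\{m+1,\dots,2m\}$ and independent of $(\tilde W,U,\xi)$. Replacing $J$ by $N+T$ changes the law of $(\tilde W,U,J,\xi)$ by at most $ET/m\le1/(4K)$ in total variation. It therefore changes $EH\{\tilde A(C\wedge\tau)\}$ by $o(1)$. We make this replacement in Steps 3 and 4.

*Step 3: reduction to the reversed walk.* Let $S_i=B_{T-i}$ for $0\le i\le T$. Let $V_j$ be one minus the fractional part of $2^jU$. Since $T$ is a stopping time for the digits, $(N,V_T,\xi)$ is independent of $(S_0,\dots,S_T)$.

The block $\pi_{N+i}(S_i)$ containing the origin ends at time $t_i=2^{N+i}\eta V_{T-i}$. Both $t_i$ and the path on $[0,t_i)$ are functions of $(N,V_T,S_0,\dots,S_i)$, because the increments of $S$ determine the intervening digits.

Let $I$ be the first $i\le T$ with $C\wedge\tau<t_i$, and let $I=T$ if there is none. By (D2), this is a randomized stopping rule for $S$, with the convention that the last state is taken if the sequence ends first.

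If $I=0$, then $\tilde A(C\wedge\tau)=S_0$. If $I\ge1$, the observed path is a piece of the periodic extension of $\pi_{N+I}(S_I)$, of length at least $t_{I-1}$. With $V_*=\min_{j\le T}V_j$, inequality (A8) gives
$$|\tilde A(C\wedge\tau)-S_I|\le K^{-1}\{4+\log_2(1/V_*)\}+2^{-m}/V_* .$$
Each $V_j$ is uniform, so
$$\Pr(V_*<K^{-4})\le\Pr(T\ge m)+mK^{-4}\le2/K .$$
Therefore $EH\{\tilde A(C\wedge\tau)\}=EH(S_I)+o(1)$.

*Step 4: stopping the reversed walk.* Let $p(z)=\Pr(\tilde W=z)$, and let $q(z)$ be the expected number of visits of $(B_0,\dots,B_T)$ to $z$. Then $q(z)=p(z)+\frac12\sum q(z')$, where the sum runs over the neighbours $z'$ of $z$ in $(0,1)$. A possible reversed path $(z_0,\dots,z_i)$ has probability
$$p(z_i)2^{-i}=q(z_0)\Big\{\prod_{j=1}^i\frac{q(z_j)}{2q(z_{j-1})}\Big\}\frac{p(z_i)}{q(z_i)} .$$
Hence $S$ is a time-homogeneous nearest-neighbour Markov chain. It starts in $\{0,1\}$ and ends at $z$ with probability $p(z)/q(z)$ on each visit.

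For a finite Markov chain, first entry into some set of states is an optimal stopping rule (Shiryaev, 1978, Chapter 2), and independent randomization does not help. From 0, such a rule waits for the smallest state $a_0$ of the set. From 1, it waits for the largest state $a_1$. If the set is empty, take $a_0=1$ and $a_1=0$, which are never reached from the opposite end.

On $\{B_T=0\}$ the reward is $H(a_0)$, unless $\max_jB_j<a_0$, in which case it is $H(\tilde W)$. By the gambler's ruin formula,
$$\Pr(B_T=0\mid\tilde W)=1-\tilde W,\qquad\Pr(\max_jB_j<a_0\mid\tilde W)=(a_0-\tilde W)_+/a_0 .$$
The case $B_T=1$ is symmetric. Thus
$$EH(S_I)\le\max_aE\Psi_0(\tilde W,a)+\max_aE\Psi_1(\tilde W,a).$$
By uniform continuity, this bound converges to the right side of (2).

*Step 5: the exact law of $W$.* We use the following consequence of (D2). Suppose two paths agree on $[0,s]$, with $s<\tau$, and after time $s$ both running TIRs stay within $\epsilon$ of the same number. Then any rule gives them values of $\check W$ within $2\epsilon$. Indeed, either both are discharged at the same time before $s$, or neither is discharged before $s$.

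Return to the stationary process $\tilde X$ of Step 2. Choose an independent uniform point on the circle of length one. On an arc starting there, set the path to one if $W\le1/2$ and to zero otherwise. Take the shortest arc that makes the mean exactly $W$, and extend periodically. The resulting process $X$ belongs to $\mathcal P(\rho)$.

At least half of each short period is available to be changed, so the arc has length at most $2/K+2^{-m}\le3/K$. With probability $1-o(1)$ it misses $[0,K^{-1/2}]$. After time $K^{-1/2}$, both running TIRs are within $O(K^{-1/2})$ of $W$. The bound of Steps 2–4 therefore transfers to $X$, which proves (2).

*Step 6: ergodicity.* Let $\tau=\infty$ and $W\equiv\mu_W$. Concatenate independent copies of $X$ on intervals of length $K^2$, with uniform phase. The result is a suspension of an independent and identically distributed sequence, so it is stationary and ergodic. With probability at least $1-1/K$ it agrees on $[0,K]$ with a copy of $X$. After time $K$, both running TIRs are within $2/K$ of $\mu_W$. The comparison in Step 5 applies again. ∎

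### A.7 Proof of Corollary 1

Take $H(x)=x$. Then $\Psi_1(w,a)\le w$, with equality at $a=1$, and
$$\Psi_0(w,a)=a(1-w)-(a-w)_+^2/a .$$
Theorem 3 gives the lower bound and its sharpness. If $W\equiv\mu_W$, the expression to be maximized is increasing for $a\le\mu_W$ and equals $\mu_W(2-a-\mu_W/a)$ for $a\ge\mu_W$. Its maximum is at $a=\sqrt{\mu_W}$.

For the upper bound, $\check W\le M$, and Lemma 3 gives $E(M\mid W)=W+W\log(1/W)$.

To attain it, draw $W\sim\rho$ and let $X$ have period one, uniform phase, and one in-range spell of length $W$ per period. Here time is scaled as in Section A.6. Discharge at the end of the first in-range spell. A patient who starts in range has $\check W=1$. A patient who waits $s\in(0,1-W)$ to enter the range has $\check W=W/(W+s)$. Hence
$$E(\check W\mid W)=W+\int_0^{1-W}\frac{W}{W+s}\,ds=W+W\log(1/W).\qquad∎$$

## References

Chow, Y. S. and Robbins, H. (1965). On optimal stopping rules for $S_n/n$. *Illinois Journal of Mathematics* **9**, 444–454.

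Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

Häggström, O. and Wästlund, J. (2013). Rigorous computer analysis of the Chow–Robbins game. *American Mathematical Monthly* **120**, 893–900.

Hill, T. P. (1986). Prophet inequalities for averages of independent non-negative random variables. *Mathematische Zeitschrift* **192**, 427–436.

Hill, T. P. and Kertz, R. P. (1983). Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the American Mathematical Society* **278**, 197–207.

Kahane, J.-P. (1969). Trois notes sur les ensembles parfaits linéaires. *L'Enseignement Mathématique* **15**, 185–192.

Kallenberg, O. (1999). Ballot theorems and sojourn laws for stationary processes. *Annals of Probability* **27**, 2011–2019.

Marcus, B. and Petersen, K. (1979). Balancing ergodic averages. In *Ergodic Theory*, Lecture Notes in Mathematics 729, 126–143. Springer.

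Shin, J., Ramdas, A. and Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *Advances in Neural Information Processing Systems* **32**. arXiv:1905.11397.

Shiryaev, A. N. (1978). *Optimal Stopping Rules*. Springer.

Starr, N. and Woodroofe, M. B. (1968). Remarks on a stopping time. *Proceedings of the National Academy of Sciences* **61**, 1215–1218.

Yu, Q., Umpierrez, G. E. and Peng, L. (2024). Time-in-range analyses of functional data subject to missing with applications to inpatient continuous glucose monitoring. arXiv:2410.03091.

Yu, Q., Umpierrez, G. E. and Peng, L. (2026). Prediction of time-in-range from time-series data with missingness: an application to inpatient continuous glucose monitoring. arXiv:2612.19365.
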